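# A Bad Region Existence Checking Problem

Claude

*Autonomous unpublished manuscript*

### What Does It Cost to Drop the Grid?

**Abstract.** We study how to decide, from measurements at adaptively chosen points, whether an image contains a convex region whose mean loss is above a threshold. The position and orientation of the region are unknown, and nothing is assumed about the rest of the image. We determine the worst-case sample complexity, up to constant factors, for every family of planar convex shapes of diameter at most one tenth of the image side. For the regions of area at least $1/K$ and elongation at most $M$, with gray zone width $\Delta$ and error rate $\delta$, it is $\Theta(K\ln(M/\delta)/\Delta^2)$ on negative images and $\Theta((K\ln M+\ln(1/\delta))/\Delta^2)$ on positive images. Thus an unknown position costs no more than $K$ disjoint arms, whereas an unknown orientation costs $\ln M$. The lower bound holds even for noise-free binary images.

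## 1 Introduction

A specimen is often diagnosed by asking whether some part of it is abnormal. With a slow instrument, the number of measured points decides whether the diagnosis is practical. Motivated by Raman imaging of cancer cells, Tabata et al. (2019) divided the field of view into $K$ grid squares, treated each square as a bandit arm, and asked whether some arm has a high mean loss. They called this the *bad arm existence checking problem*.

The underlying question is whether some *area* has a high mean loss, and an abnormal area has no reason to respect the grid. A round cell may straddle four squares. A thin one may cross many squares without lifting any of them above the threshold. In this paper we remove the grid. The player is given a family of convex shapes and thresholds $\theta_L<\theta_U$. The answer must be "positive" if some copy of a shape, in any position and orientation, has mean loss at least $\theta_U$, and "negative" if all copies have mean loss below $\theta_L$. We call this *bad region existence checking* (BREC).

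The case of disjoint arms is well understood. Its worst-case order goes back to the noisy OR problem (Feige et al. 1994), its asymptotics as $\delta\to0$ are known (Kaufmann et al. 2018; Degenne and Koolen 2019), and Li and Cheung (2026) give nearly tight instance-wise bounds for naming a bad arm. These results do not cover candidates that share their samples. Combinatorial pure exploration does allow overlaps, but its general upper and lower bounds differ by the logarithm of the number of sets (Chen et al. 2017). Ma et al. (2014) search for regions of high mean under a Gaussian process prior.

In geometric sampling, relative approximations give a non-adaptive bound $O(K\ln(K/\delta)/\Delta^2)$ for regions of area at least $1/K$ and bounded VC dimension (Li et al. 2001; Har-Peled and Sharir 2011). Detection of geometric objects in white noise has been studied with all pixels observed (Arias-Castro et al. 2005) and with a fraction observed (Horev et al. 2015). Castro (2014) showed that, against a flat background, the shape of the signal has essentially no effect on adaptive detection, because one elevated point is enough. The corresponding lower bound for our problem has order $K\ln(1/\delta)/\Delta^2$. To our knowledge, it was not known where the truth lies between these two bounds when a negative image may contain elevated points.

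We close this gap. The complexity is governed by the quantity
$$\Lambda=\sup_C\frac{\ln\big(2\operatorname{diam}(C)^2/\operatorname{area}(C)\big)}{\operatorname{area}(C)},$$
where $C$ ranges over the shapes. Positive images need order $(\Lambda+\ln(1/\delta))/\Delta^2$ draws, and negative images need order $(\Lambda+K\ln(1/\delta))/\Delta^2$. For round shapes the grid can be dropped at a constant-factor cost. For the family of all convex sets and fixed $\delta$, no adaptive method improves on the order of uniform sampling.

The main step is the lower bound. We hide a long thin region among short decoys of many lengths, and prove that no player can concentrate its draws on it.

## 2 Preliminary

Let $\Omega=[0,1]^2$, and write $|\cdot|$ for area. An *image* measurably assigns to each $p\in\Omega$ a loss distribution on $[0,1]$ with mean $f(p)$. At time $t$, the player uses past observations and private randomness to choose a point $p_t$, and draws a fresh loss there. The number of draws before stopping is $T$. An image is *binary* if $f$ takes only the values $0$ and $1$, in which case the draws are noise-free.

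A *shape* $C$ is a compact convex set of positive area. Let $d$ be its diameter and $w$ its extent perpendicular to a diameter. Then $C$ fits in a $d\times w$ rectangle, and
$$w\le d,\qquad dw/2\le |C|\le dw. \tag{1}$$
Its *elongation* is $\operatorname{el}(C)=d^2/|C|$, which lies in $[d/w,\,2d/w]$.

Fix a nonempty family $\mathcal C$ of shapes, each having a congruent copy in $\Omega$, and put
$$K=\sup_{C\in\mathcal C}\frac1{|C|}<\infty,\qquad \Lambda=\sup_{C\in\mathcal C}\frac{\ln(2\operatorname{el}(C))}{|C|}.$$
We have $K\ln2\le\Lambda\le K\ln(4K)$. A *region* is a subset $R$ of $\Omega$ congruent to a member of $\mathcal C$, and its mean loss is $\mu(R)=|R|^{-1}\int_Rf$. An image is *positive* if some region has $\mu(R)\ge\theta_U$, and *negative* if every region has $\mu(R)<\theta_L$.

**Definition 1.** Let $0<\theta_L<\theta_U<1$, $\Delta=\theta_U-\theta_L$ and $\delta\in(0,1/2)$. A *$(\Delta,\delta)$-BREC algorithm* is one that, on every positive or negative image, stops with the correct answer with probability at least $1-\delta$.

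## 3 Sample Complexity Lower Bound

**Theorem 1.** Let $0<\gamma\le\theta_L<\theta_U\le1-\gamma$ and $\delta\le1/10$, and let every shape in $\mathcal C$ have diameter at most $1/10$. There is $c>0$, depending only on $\gamma$, such that every $(\Delta,\delta)$-BREC algorithm satisfies
$$\mathbb E[T]\ge c\,\frac{\Lambda+\ln(1/\delta)}{\Delta^2}$$
on some positive binary image, and
$$\mathbb E[T]\ge c\,\frac{\Lambda+K\ln(1/\delta)}{\Delta^2}$$
on some negative binary image. Both inequalities remain true, with the same $K$ and $\Lambda$, if further shapes of area at least $1/K$ and any diameter are added to $\mathcal C$.

*Proof.* See Appendix A. $\square$

The terms containing $\delta$ follow from the usual change of measure. For the term $\Lambda$, we use a random background of line segments at about $\ln\operatorname{el}(C)$ length scales, with each scale covering the same fraction of the image. The segments are too short to make the image positive.

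The key estimate, Lemma 4, holds simultaneously at all points and times. It bounds the likelihood ratios of the long lines through a point by those of the decoys through that point. A draw can meet only a bounded amount of decoy (Lemma 3), so the player cannot direct many more draws at the planted line than uniform sampling would.

**Remark 1.** The theorem applies to a single shape. The factor $\ln\operatorname{el}(C)$ is therefore unavoidable even when only the position and orientation are unknown.

## 4 Algorithm

We first group the regions into finitely many rectangles, in the manner of the multiscale dictionaries of Arias-Castro et al. (2005). For a region $R$, let $D$ and $W$ be the smallest integer powers of two with $D\ge d$ and $W\ge w$. Consider the rectangles
$$[2iD,(2i+4)D]\times[2jW,(2j+4)W],\qquad i,j\in\mathbb Z,$$
rotated by the multiples of $W/D$ in $[0,\pi)$. One of these angles is within $W/D$ of the direction of the diameter of $R$. In those coordinates $R$ has extents at most $2D$ and $2W$, so it lies in one of the rectangles. Assign $R$ to one such rectangle $Q$. By (1),
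$$16|R|\le|Q|\le128|R|. \tag{2}$$

A rectangle that receives a region is a *frame* of *type* $(D,W)$. Let $F$ be the number of frames, and let $\mu^*(Q)$ be the supremum of $\mu(R)$ over the regions assigned to $Q$. We keep only a countable subfamily of these regions, dense for the area of the symmetric difference. This does not change $\mu^*(Q)$.

Points outside $\Omega$ are given loss $0$ at no cost. From losses $X_1,\dots,X_m$ at uniform points $p_1,\dots,p_m$ of $Q$, we estimate $\mu^*(Q)$ by
$$\hat\mu(Q)=\sup_{R\text{ assigned to }Q}\ \frac{|Q|}{m|R|}\sum_{k:\,p_k\in R}X_k,$$
taken as $0$ if $m=0$. Let $c_0$ be a large absolute constant, and define the decreasing thresholds
$$\eta_r=\theta_L+\frac\Delta4+2^{-r/4}\,\frac\Delta2,\qquad r=0,1,\dots.$$

**Algorithm 1.** For each phase $i=0,1,2,\dots$:

1. Set $\rho=c_02^i\Lambda$. Draw the points of one Poisson process of intensity $\rho/\Delta^2$ on the union of the frames.
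2. For each frame $Q$ in turn, set $r=0$ and compute $\hat\mu_0(Q)$ from the Poisson points in $Q$. While $\hat\mu_r(Q)\ge\eta_r$:
   - If $2^r\rho|Q|\ge c_0\ln(2^{i+1}F/\delta)$, **return "positive"**.
   - Otherwise increase $r$ by one, and compute $\hat\mu_r(Q)$ from $\lceil2^r\rho|Q|/\Delta^2\rceil$ fresh uniform points of $Q$.
3. If $\rho\ge c_0K\ln(1/\delta)$, **return "negative"**.

The first sample of a phase is shared by all frames. It is too small to classify them all correctly, but it makes the total area of the misleading frames bounded in expectation. Because the thresholds decrease, a frame rarely passes one stage and fails the next, even when it lies in the gray zone. Doubling stages with decreasing thresholds were used for finding a biased coin by Grossman and Moshkovitz (2016).

As in Tabata et al. (2019), the two errors are treated asymmetrically. A union bound over the frames is needed only for a false "positive".

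## 5 Sample Complexity Upper Bounds

### 5.1 Sample Complexity of Algorithm 1

**Theorem 2.** If $c_0$ is a sufficiently large absolute constant, Algorithm 1 is a $(\Delta,\delta)$-BREC algorithm for every family $\mathcal C$. For an absolute constant $c$, it satisfies
$$\mathbb E[T]\le c\,\frac{\Lambda+K\ln(1/\delta)}{\Delta^2}$$
on every image, and
$$\mathbb E[T]\le c\,\frac{\Lambda+\ln(1/\delta)}{\Delta^2}$$
on every positive image.

*Proof.* See Appendix B. $\square$

So one algorithm attains both bounds of Theorem 1.

**Corollary 1.** Let $K\ge200$ and $2\le M\le2K$, and let the regions be all compact convex subsets of $\Omega$ with area at least $1/K$ and elongation at most $M$. For thresholds and $\delta$ as in Theorem 1, the optimal worst-case expected numbers of draws on negative and on positive images are, respectively,
$$\Theta\!\left(\frac{K\ln(M/\delta)}{\Delta^2}\right)\qquad\text{and}\qquad\Theta\!\left(\frac{K\ln M+\ln(1/\delta)}{\Delta^2}\right).$$

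*Proof.* For the upper bounds, use $\Lambda\le K\ln(2M)$. For the lower bounds, apply Theorem 1 to the rectangle of area $1/K$ and elongation $\min\{M,K/100\}\ge\max\{2,M/200\}$, and then add the other shapes. $\square$

### 5.2 Comparison with Non-Adaptive Sampling

An algorithm is *non-adaptive* if it chooses the number and positions of its draws before seeing any loss.

**Theorem 3.** For every family $\mathcal C$, some non-adaptive $(\Delta,\delta)$-BREC algorithm has $\mathbb E[T]=O(K\ln(K/\delta)/\Delta^2)$. Under the assumptions of Theorem 1, this order is necessary for non-adaptive algorithms.

*Proof.* See Appendix C. $\square$

**Remark 2.** For fixed thresholds and $\delta$, the optimal orders are as follows.

| Regions of area $1/K$ | Adaptive | Non-adaptive |
|---|---|---|
| Disks or squares | $K$ | $K\ln K$ |
| Ellipses or rectangles of elongation $M$ | $K\ln M$ | $K\ln K$ |
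| All convex sets | $K\ln K$ | $K\ln K$ |

## 6 Conclusions

We determined the worst-case sample complexity of checking for a bad convex region without a grid, jointly in the shapes, the gray zone width and the error rate. Adaptivity removes the logarithmic cost of the unknown position, but not that of the unknown orientation.

Our bounds count draws rather than computation, and the constants are far from optimized. Instance-wise bounds, non-convex regions, and families that are not closed under rotation remain open.

## A Proof of Theorem 1

In this appendix, $c$ denotes positive constants that depend only on $\gamma$. We use Ville's inequality: a nonnegative martingale started at $1$ ever reaches $x$ with probability at most $1/x$.

### A.1 Reduction to Gaussian Draws

Let $\Phi$ be the standard normal distribution function. Define $h_0,h_1,a$ by
$$\Phi(h_0)=\theta_L-\gamma\Delta/2,\qquad \Phi(h_1)=\theta_U+\gamma\Delta/2,\qquad a=e^2(h_1-h_0).$$
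Both values of $\Phi$ lie in $[\gamma/2,1-\gamma/2]$, so $a\le c_\gamma\Delta$ for a constant $c_\gamma$.

A *field* is a function $S:\Omega\to[0,\infty)$ that is constant on the pieces of a fixed finite polygonal partition. Put
$$h_S=h_0+a\min\{S,e^{-2}\},\qquad f_S=\Phi(h_S).$$
A *Gaussian draw* at $p$ returns $h_S(p)$ plus an independent $N(0,1)$ variable. Its sign gives a Bernoulli variable of mean $f_S(p)$.

Call $S$ *high* if $S\ge e^{-2}$ almost everywhere on some region. Then $f_S$ has mean $\theta_U+\gamma\Delta/2$ on that region. Call $S$ *low* if its mean is at most $\kappa_0=\gamma/(4c_\gamma)$ on every convex set of area at least $1/K$. Since $f_S\le\Phi(h_0)+aS$, the mean of $f_S$ on every such set is then at most $\theta_L-\gamma\Delta/4$.

For a given BREC algorithm, let $t_+$ and $t_-$ be the suprema of $\mathbb E[T]$ over positive and over negative binary images. There is nothing to prove for an infinite supremum.

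**Lemma 1.** Some test with at most $4t_+$ Gaussian draws accepts each high field with probability at least $1/2$, and each low field with probability at most $2\delta$. The same holds for $t_-$ with "high" and "low" exchanged.

*Proof.* Cut $\Omega$ into equal small squares. Give each square an independent Bernoulli value whose mean is $f_S$ at its center.

As the mesh tends to zero, the integrals of this binary image over convex sets converge in probability to those of $f_S$, uniformly over the sets and fields. Indeed, a convex set differs by area $O(1/k)$ from a union of squares of a fixed $k\times k$ grid, and the law of large numbers applies to each of those squares. So, for a fine mesh, a high field gives a positive image and a low field gives a negative image, except with probability $\delta$.

Run the algorithm on this image, generating each newly visited square by one Gaussian draw. Accept if it answers "positive" within $4t_+$ draws. A low field is accepted with probability at most $2\delta$. By Markov's inequality, a high field is accepted with probability at least $3/4-2\delta\ge1/2$. The other case is symmetric. $\square$

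### A.2 Lines and Decoys

Let $\ell$ be a large integer. All $o(1)$ terms refer to $\ell\to\infty$ with $\gamma$ fixed. A *cell* is the rectangle $[0,\ell)\times[0,3\ell)$. We divide it into unit pixels, identified with their lower left corners $p=(x,y)$, and use fields that are constant on pixels.

Set $b=256$ and $B=4b$, and define $J$ by $B^{6J}\le\ell<B^{6J+6}$. Let $G=B^{-J}\mathbb Z$. Then
$$B^{-J}\sum_{v\in G}e^{-|v|}\le3. \tag{3}$$

We arrange slopes in a Cantor tree, as is done for Kakeya sets (Bateman and Katz 2008). A *node* of level $j\le J$ is a string $(k_1,\dots,k_j)\in\{0,\dots,b-1\}^j$, and it carries the slope $\sigma=\sum_{i\le j}4k_iB^{-i}$. Let $\mathcal S_j$ be the set of nodes of level $j$. If $s\in\mathcal S_J$ is a leaf below $\sigma\in\mathcal S_j$, then $0\le s-\sigma<B^{-j}$.

A *line* is a pair $R=(s,u)\in\mathcal S_J\times G$, with profile
$$\varphi_R(x,y)=e^{-|y-u-sx|}.$$
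The *planted line* is uniformly distributed over the lines with $0\le u<\ell$. We write $\operatorname{avg}_R$ for the average over these lines.

A *decoy* is a tuple $P=(j,I,\sigma,u)$, where $1\le j\le J$, $I=[kB^j,(k+1)B^j)$ for an integer $k$, $\sigma\in\mathcal S_j$ and $u\in G$. Let $3I$ be the union of $I$ and its two neighbors. The profile and intensity of $P$ are
$$\varphi_P(x,y)=e^{-|y-u-\sigma x|}\,\mathbb 1\{x\in3I\},\qquad \lambda_P=\frac{\kappa}{JB^Jb^j},$$
where $\kappa>0$ will be chosen depending only on $\gamma$. The *background* is $S=\sum_P\xi_P\varphi_P$, where the $\xi_P$ are independent Poisson variables with means $\lambda_P$. By (3), $\mathbb E[S(p)]\le9\kappa$.

**Lemma 2.** There is an absolute constant $c_1$ such that, with probability $1-o(1)$, the integral of $S$ along every segment of length at most $\ell^{1/3}$ in the cell is at most $c_1\kappa\ell^{1/3}$.

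*Proof.* Round the endpoints of the segment down to integer points. Let $U$ be the set of pixels within distance $3$ of the rounded segment. There are at most $9\ell^4$ such sets, each has $\#U=O(\ell^{1/3})$, and the integral is at most $\sqrt2\sum_{p\in U}S(p)$.

One decoy contributes at most $9B^J\le9\ell^{1/6}$ to this sum. The Poisson moment generating function and the bound $e^x-1\le2x$ on $[0,1]$ give
$$\mathbb P\Big[\sum_{p\in U}S(p)\ge18\kappa\,\#U+\kappa\ell^{1/3}\Big]\le\exp(-\kappa\ell^{1/6}/9).$$
A union bound over $U$ completes the proof. $\square$

### A.3 Likelihood Ratios in One Cell

Fix a player that makes $m$ Gaussian draws $p_1,\dots,p_m$ in the cell. Let $\mathbb P_0$ be the joint law of $\xi$, the player's randomness and the observations $h_S(p_t)+\varepsilon_t$. The filtration at time $t$ contains $\xi$, the player's randomness and the first $t$ observations. Thus $p_t$ is predictable. The player does not see $\xi$.

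For a function $\psi\ge0$ on pixels, put
$$[\psi]=\min\{\psi,(e^{-2}-S)^+\},\qquad \chi=\mathbb 1\{S<e^{-2}\}.$$
Then $h_{S+\psi}=h_S+a[\psi]$. Moreover $[\psi]\le\chi\psi$ and $|[\psi]-[\psi']|\le\chi|\psi-\psi'|$. The likelihood ratio for replacing $S$ by $S+\psi$ is the $\mathbb P_0$-martingale
$$L_\psi(t)=\exp\sum_{k\le t}\Big(a[\psi](p_k)\,\varepsilon_k-\tfrac{a^2}2[\psi](p_k)^2\Big).$$
We write $L_R$ and $L_P$ when $\psi=\varphi_R$ and $\psi=\varphi_P$. Define the *exposure* of a line, and a limit for it, by
$$N_R(t)=\sum_{k\le t}(\chi\varphi_R)(p_k),\qquad H=\frac J{2a^2}.$$

**Lemma 3.** We have
$$\mathbb E_0\sum_{t\le m}\sum_P\lambda_P\,(\chi\varphi_P)(p_t)\,L_P(t-1)\le2m.$$

*Proof.* The factor $L_P(t-1)$ changes the law of $p_t$ to its law with one extra copy of $P$. Apply the Poisson (Mecke) identity $\lambda_P\mathbb E[g(\xi+\mathbb 1_P)]=\mathbb E[\xi_Pg(\xi)]$. The left side becomes
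$$\mathbb E_0\sum_{t\le m}\sum_P\xi_P\,\varphi_P(p_t)\,\mathbb 1\{S(p_t)-\varphi_P(p_t)<e^{-2}\}.$$
The inner sum is at most $S(p_t)$, and it vanishes unless $S(p_t)<1+e^{-2}$. $\square$

A *pivot* is a point $z=(x_0,v)$ with $x_0\in\{0,\dots,\ell-1\}$ and $v\in G\cap[0,2\ell)$. Let $R(z,s)$ be the line of slope $s$ through $z$. For $\sigma\in\mathcal S_j$, let
$$P(z,\sigma)=(j,I_j,\sigma,v-\sigma x_0),$$
where $I_j$ is the interval of level $j$ that contains $x_0$.

**Lemma 4.** There are an absolute constant $A$ and a stopping time $\tau\ge1$ with $\mathbb P_0[\tau\le m]\le4^{-J}$ such that, for all $t<\tau$ and all pivots $z$,
$$\frac1{b^J}\sum_{s\in\mathcal S_J}L_{R(z,s)}(t)\,\mathbb 1\{N_{R(z,s)}(t)\le H,\ L_{R(z,s)}(t)\le2^J\}\ \le\ 1+\frac{4e^{2A}}J\sum_{j=1}^J\frac1{b^j}\sum_{\sigma\in\mathcal S_j}L_{P(z,\sigma)}(t).$$

*Proof.* Fix $z$. For $\sigma\in\mathcal S_j$, define the truncated cone
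$$\Gamma_\sigma=\Big\{(x,y):\ x\notin3I_j,\ \Big|\frac{y-v}{x-x_0}-\sigma\Big|<2B^{-j}\Big\}.$$
The slope intervals of siblings are disjoint, and the interval of a child lies in that of its parent. Hence the cones of two nodes are disjoint unless one node is an ancestor of the other.

*Step 1: at most levels, a line is nearly a decoy plus a far part.* Fix a leaf $s$ with ancestors $\sigma_1,\dots,\sigma_J=s$. Write $R=R(z,s)$, $P_j=P(z,\sigma_j)$ and $\psi_{s,j}=\varphi_R\mathbb 1_{\Gamma_{\sigma_j}}$. Define $Y_j(t)$ by
$$L_R(t)=L_{P_j}(t)\,L_{\psi_{s,j}}(t)\,e^{Y_j(t)}. \tag{4}$$
With $g_j=[\varphi_R](1-\mathbb 1_{\Gamma_{\sigma_j}})$ and $D_j=g_j-[\varphi_{P_j}]$, we have
$$Y_j(t)=\sum_{k\le t}\Big(aD_j(p_k)\,\varepsilon_k-\tfrac{a^2}2(2g_jD_j-D_j^2)(p_k)\Big).$$

At a pixel $(x,y)$, put $r=|y-v-s(x-x_0)|$ and $\beta_j=B^{-j}|x-x_0|$. Then $\varphi_R=e^{-r}$, and each level falls into one of three cases.

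- If $x\in3I_j$, then $\beta_j<2$, and the center lines of $R$ and $P_j$ are at vertical distance at most $\beta_j$. Thus $|D_j|\le\chi e^{-r}(e^{\beta_j}-1)\le4\beta_j\chi e^{-r}$. These $\beta_j$ sum to at most $3$.
- If the pixel is in $\Gamma_{\sigma_j}$, then $D_j=0$.
- Otherwise $1<\beta_j<r$ and $|D_j|\le\chi e^{-r}$. Since the $\beta_j$ are geometric, there are at most $r$ such levels.

Therefore $\sum_j|D_j|\le\chi(12+r)e^{-r}$. This gives
$$\Big(\sum_j|D_j|\Big)^2\le144\,\chi\varphi_R,\qquad \sum_j|2g_jD_j-D_j^2|\le168\,\chi\varphi_R.$$

For a set $\mathcal J$ of levels, put $D_{\mathcal J}=\sum_{j\in\mathcal J}D_j$ and consider the martingale
$$E_{\mathcal J}(t)=\exp\sum_{k\le t}\Big(aD_{\mathcal J}(p_k)\,\varepsilon_k-\tfrac{a^2}2D_{\mathcal J}(p_k)^2\Big).$$
The preceding bounds show that
$$\exp\sum_{j\in\mathcal J}Y_j(t)\le E_{\mathcal J}(t)\,e^{156a^2N_R(t)}.$$
Now consider the event

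(E1) $N_R(t)\le H$, and $Y_j(t)>A$ for more than $J/4$ levels $j$.

On this event, some $E_{\mathcal J}(t)$ is at least $e^{(A/4-78)J}$. By Ville's inequality, (E1) ever occurs with probability at most $2^Je^{-(A/4-78)J}$.

*Step 2: few levels have a large sibling.* For $\sigma\in\mathcal S_j$, let $V_\sigma(t)$ be the average of $L_{\psi_{s',j}}(t)$ over the leaves $s'$ below $\sigma$. It is a martingale started at $1$, and it changes only when $p_t\in\Gamma_\sigma$. Call $\sigma$ *large* at time $t$ if $V_\sigma(t)>e^A$. For the leaf $s$, consider the event

(E2) at time $t$, more than $J/4$ of the nodes $\sigma_j$ have a large sibling.

Choose at each level either one sibling of $\sigma_j$ or none. There are $b^J$ choices. The chosen nodes have disjoint cones, so at each time at most one of their $V_\sigma$ changes, and which one is predictable. Their product is therefore a martingale started at $1$. On (E2), one of these products exceeds $e^{AJ/4}$. Hence (E2) ever occurs with probability at most $b^Je^{-AJ/4}$.

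Let $\tau$ be the first time at which (E1) or (E2) occurs for some pair $(z,s)$. There are $2\ell^2B^Jb^J\le B^{27J}$ such pairs. So $\mathbb P_0[\tau\le m]\le4^{-J}$ for a large absolute constant $A$.

*Step 3: counting leaves.* Fix $t<\tau$ and $z$. Call a node *solitary* if it is large and has no large sibling. Every node has at most one solitary child. The fraction of leaves with more than $J/4$ solitary nodes among $\sigma_1,\dots,\sigma_J$ is therefore at most
$$2^Jb^{-J/4}=2^{-J}.$$
These leaves contribute at most $1$ to the left side of the lemma.

Take any other leaf with $N_R(t)\le H$. A large node is either solitary or has a large sibling. Since (E1) and (E2) fail, there are at least $J/4$ levels at which $\sigma_j$ is not large and $Y_j(t)\le A$. By (4),
$$L_R(t)\le\frac{4e^A}J\sum_{j=1}^JL_{P(z,\sigma_j)}(t)\,L_{\psi_{s,j}}(t)\,\mathbb 1\{\sigma_j\text{ is not large}\}.$$
Average the right side over all leaves. Within each node $\sigma$, the last two factors average to $V_\sigma(t)\mathbb 1\{V_\sigma(t)\le e^A\}\le e^A$. This proves the lemma. $\square$

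**Lemma 5.** There is $c_2>0$, depending only on $\kappa$, with the following property. If $\ell$ is large and $m\le c_2\ell J/a^2$, then the player's transcripts under $S$ and under $S+\varphi_R$, with $R$ the planted line, are within total variation distance $1/10$.

*Proof.* Let $\mathbb P_R$ have density $L_R(m)$ with respect to $\mathbb P_0$. We first show that
$$\operatorname{avg}_R\mathbb P_R[N_R(m)>H]\le\tfrac1{20}+o(1). \tag{5}$$
Let $\zeta_R$ be the first time $t$ at which $N_R(t)>H$, $L_R(t)>2^J$ or $t=\tau$. If $N_R(m)>H$, then $\zeta_R\le m$ and one of three cases occurs.

*Case 1: $\zeta_R=\tau$ and $L_R(\tau)\le2^J$.* By a change of measure, this has $\mathbb P_R$-probability at most $2^J4^{-J}=o(1)$.

*Case 2: $L_R(\zeta_R)>2^J$ and $N_R(\zeta_R)\le H$.* Under $\mathbb P_R$, the process
$$L_R(t)\exp\Big(-a^2\sum_{k\le t}[\varphi_R](p_k)^2\Big)$$
is a martingale, and the sum in it is at most $N_R(t)$. So this case has probability at most $2^{-J}e^{J/2}=o(1)$.

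*Case 3: $N_R(\zeta_R)>H$.* By Markov's inequality and a change of measure, this has probability at most
$$\frac1H\,\mathbb E_0\sum_{t\le m}(\chi\varphi_R)(p_t)\,L_R(t-1)\,\mathbb 1\{t-1<\zeta_R\}.$$
Write $p_t=(x_0,y_0)$. Every possible planted line equals $R(z,s)$ for exactly one pivot $z=(x_0,v)$, and
$$\varphi_{R(z,s)}(p_t)=e^{-|y_0-v|}=\varphi_{P(z,\sigma)}(p_t).$$
Distinct pairs $(v,\sigma)$ give distinct decoys. There are $\ell B^Jb^J$ possible planted lines. Thus Lemma 4 and (3) bound the average over $R$ of the $t$-th summand by
$$\frac3\ell+\frac{4e^{2A}}{\kappa\ell}\sum_P\lambda_P(\chi\varphi_P)(p_t)\,L_P(t-1).$$
By Lemma 3, the average probability of Case 3 is at most $(3+8e^{2A}/\kappa)\,m/(\ell H)$. This is at most $1/20$ for small $c_2$, which proves (5).

We next show that bounded exposure reveals almost nothing. Let $\tilde L_R$ be defined like $L_R$, with $[\varphi_R](p_t)$ replaced by the predictable variable
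$$g_{R,t}=[\varphi_R](p_t)\,\mathbb 1\{N_R(t)\le H\}.$$
Put $Z_t=\operatorname{avg}_R\tilde L_R(t)$. The probability densities $\tilde L_R(m)$ and $L_R(m)$ agree on $\{N_R(m)\le H\}$. By (5), the law with density $Z_m$ is within $1/20+o(1)$ of $\operatorname{avg}_R\mathbb P_R$.

We have $\sum_tg_{R,t}\le H$, so $\mathbb E_0\tilde L_R(m)^2\le e^{a^2H}$. Also $\operatorname{avg}_Rg_{R,t}\le3/\ell$ by (3). Orthogonality of martingale increments, the Cauchy–Schwarz inequality and Doob's inequality give
$$\begin{aligned}
\mathbb E_0(Z_m-1)^2&=\sum_t\mathbb E_0\operatorname{avg}_{R,R'}\tilde L_R(t-1)\tilde L_{R'}(t-1)\big(e^{a^2g_{R,t}g_{R',t}}-1\big)\\
&\le a^2e^{a^2}\sum_t\mathbb E_0\big(\operatorname{avg}_R\tilde L_R(t-1)\,g_{R,t}\big)^2\\
&\le\frac{3a^2e^{a^2}}\ell\operatorname{avg}_R\mathbb E_0\sum_t\tilde L_R(t-1)^2g_{R,t}\\
&\le\frac{3a^2e^{a^2}}\ell\cdot4He^{a^2H}=\frac{6e^{a^2}Je^{J/2}}\ell=o(1).
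\end{aligned}$$
So the law with density $Z_m$ is within $o(1)$ of $\mathbb P_0$. $\square$

### A.4 Combining the Bounds

*Proof of Theorem 1.* Let $n$ be the number of draws allowed to either test of Lemma 1. Its acceptance probabilities on high and low fields differ by at least $0.3$.

The Kullback–Leibler divergence between the transcripts under two fields is at most $a^2/2$ times the expected number of draws, under the first field, at points where the fields differ. By data processing, the divergence of an accepted field from a rejected field is at least
$$\tfrac12\ln\frac1{8\delta}\ge\tfrac1{25}\ln\frac1\delta.$$
Comparing $S\equiv1$ with $S\equiv0$ gives $t_+\ge c\ln(1/\delta)/\Delta^2$.

Take a shape of area at most $2/K$. By (1), $\Omega$ contains $K'\ge K/16$ disjoint open rectangles whose closures each contain a copy of it. Their indicator functions are high fields. The divergences of $S\equiv0$ from these $K'$ fields sum to at most $na^2/2$. Using the bound above for $t_-$, and Pinsker's inequality for $t_+$, we get
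$$t_-\ge cK\ln(1/\delta)/\Delta^2,\qquad t_+\ge cK/\Delta^2.$$

It remains to show $n\ge c\Lambda/\Delta^2$ for both tests. Choose $C\in\mathcal C$ with $\ln(2\operatorname{el}(C))/|C|\ge\Lambda/2$, and set $\ell=\lceil d/w\rceil$. If $\ell$ is below a constant depending on $\gamma$, then $\Lambda=O(K)$ and we are done. Assume that $\ell$ is large.

Take pixels of side $2w$. Since $w\ell\le1.5d\le0.15$, the square $\Omega$ contains a grid of $q$ cells, where
$$q\ge\frac1{48w^2\ell^2}\ge\frac1{144\,\ell\,|C|}.$$
Give the cells independent backgrounds conditioned on the event of Lemma 2, and put $S=0$ elsewhere.

*This field is low.* We have $1/K\ge|C|\ln2/(2\ln(2\operatorname{el}(C)))$. In pixel units, $C$ has area at least $\ell/16$. Hence a convex set $U$ of area at least $1/K$ has, in pixel units, area at least $c\ell/\ln\ell\ge\ell^{2/3}$. Its diameter is then at least $\ell^{1/3}$, and by (1) its width is at most $2|U|\ell^{-1/3}$.

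Cover each chord of $U$ parallel to its diameter by segments of length at most $\ell^{1/3}$. Each segment meets at most four cells. So a chord of length $x$ has integral at most $4c_1\kappa(x+\ell^{1/3})$, and therefore
$$\int_US\le12c_1\kappa|U|.$$
We choose $\kappa=\kappa_0/(12c_1)$.

*Planting a line in any cell gives a high field.* Every pixel that meets the parallelogram
$$\{0\le x<\ell,\ \ 0\le y-u-sx\le1\}$$
has $\varphi_R\ge e^{-2}$. This parallelogram lies in the cell and contains an $(\ell/2)\times(1/2)$ rectangle. That rectangle contains a congruent copy of $C$.

Finally, let $m=\lfloor c_2\ell J/a^2\rfloor$, and suppose that $n\le qm/10$. Under the low field, some fixed cell receives at most $m/10$ draws in expectation. It therefore receives more than $m$ draws with probability at most $1/10$. As the alternative, give this cell an unconditioned background and a planted line.

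Simulate the other cells, and abort the test before its $(m+1)$-st draw in this cell. By Lemmas 2 and 5, the aborted transcripts under the two laws are within $1/10+o(1)$. So any event has probability under the alternative at least its probability under the low field minus $1/5+o(1)$. Applying this to acceptance and to rejection contradicts the gap of $0.3$. Hence
$$n>\frac{qm}{10}\ge\frac{cJ}{|C|\Delta^2}\ge\frac{c\Lambda}{\Delta^2}.$$

Low fields were defined using all convex sets of area at least $1/K$. The proof is therefore unchanged when such shapes are added to $\mathcal C$. $\square$

## B Proof of Theorem 2

In this appendix, $c$ denotes absolute constants.

**Lemma 6.** We have $F\le cK^3$ and $\sum_Q|Q|e^{-\Lambda|Q|}\le c$.

*Proof.* Since $D\le2$, all frames lie in a fixed bounded set. A type $(D,W)$ uses at most $4D/W$ angles, and almost every point lies in at most four rectangles per angle. So the frames of this type have total area at most $cD/W$, and there are at most $c/W^2$ of them. Since $1/(2K)\le W\le D\le2$, summing over types gives $F\le cK^3$.

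Write $D/W=2^k$. A region assigned to a frame $Q$ of this type has $2\operatorname{el}(R)\ge2^k$. By (2), $\Lambda|Q|\ge16k\ln2$. We also have $\Lambda|Q|\ge K|Q|\ln2$. Thus
$$e^{-\Lambda|Q|}\le2^{-8k}\,2^{-K|Q|/2}.$$
A type is determined by $k\ge0$ and by $|Q|$, which is a power of two with $K|Q|\ge16$. The sum is therefore at most
$$c\sum_{k\ge0}2^{-7k}\sum_{j\ge0}2^{-8\cdot2^j}\le c.\qquad\square$$

**Lemma 7.** There is an absolute constant $c_3\ge1$ such that, for $0<x\le1$, an estimate from $m$ uniform points satisfies
$$\mathbb P\big[|\hat\mu(Q)-\mu^*(Q)|\ge x\big]\le c_3e^{-mx^2/c_3}.$$
The same holds if the number of points is Poisson with mean $m$.

*Proof.* We use two facts from van der Vaart and Wellner (1996).

- Under the uniform law on a square, the indicators of its compact convex subsets have $L^2$ bracketing numbers satisfying $\ln N_{[\,]}(\epsilon)\le c/\epsilon$ (Corollary 2.7.9).
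- For a class of $[0,1]$-valued functions and $m$ i.i.d. samples, the expected largest deviation of a sample mean from its mean is at most $cm^{-1/2}\int_0^1\sqrt{1+\ln N_{[\,]}(\epsilon)}\,\mathrm d\epsilon$ (Theorem 2.14.2).

Map $Q$ affinely onto a square, and multiply the brackets by the loss $X\in[0,1]$. The functions $(p,X)\mapsto X\mathbb 1_R(p)$ then have expected largest deviation at most $c/\sqrt m$. By the bounded differences inequality, the largest deviation exceeds $c/\sqrt m+y$ with probability at most $e^{-2my^2}$.

By (2), the error of $\hat\mu(Q)$ is at most $128$ times this deviation. Take $y=x/256$ when $c/\sqrt m<x/256$. Otherwise $mx^2$ is bounded, and the claim is trivial for large $c_3$. In the Poisson case, condition on the number of points, which is below $m/2$ with probability at most $e^{-m/8}$. $\square$

*Proof of Theorem 2.* We may regard all samples as generated in advance and paid for only when used. Write $\rho_i=c_02^i\Lambda$. Note that $\theta_L+\Delta/4<\eta_r\le\theta_U-\Delta/4$.

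*Negative images.* Every frame has $\mu^*(Q)\le\theta_L$. For each phase $i$ and frame $Q$, there is a single deterministic stage at which "positive" can be returned. Doing so needs an estimation error of at least $\Delta/4$. By Lemma 7, for large $c_0$ this has probability at most
$$c_3\exp\Big(-\frac{c_0}{16c_3}\ln\frac{2^{i+1}F}\delta\Big)\le\frac\delta{2^{i+1}F}.$$
These probabilities sum to at most $\delta$.

*Positive images.* Some frame has $\mu^*(Q)\ge\theta_U$, and $|Q|\ge16/K$. Phase $i$ fails to return "positive" only if one of the estimates for this frame errs by at least $\Delta/4$. Since $\rho_i/K\ge c_02^i\ln2$, for large $c_0$ this has probability at most
$$\sum_{r\ge0}c_3e^{-2^r\rho_i/(c_3K)}\le e^{-\rho_i/(2c_3K)}\le2^{-2^i}. \tag{6}$$
In the last phase, the middle expression is at most $\delta$. The algorithm is therefore correct.

*Number of draws.* Consider any image. The shared sample of phase $i$ costs at most $\rho_i/\Delta^2$ draws in expectation.

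A frame that leaves the loop at stage $r\ge1$ costs at most $2^{r+2}\rho_i|Q|/\Delta^2$ further draws. This requires $\hat\mu_{r-1}\ge\eta_{r-1}$ and $\hat\mu_r<\eta_r$. Whatever the value of $\mu^*(Q)$, one of these two estimates then errs by at least
$$(\eta_{r-1}-\eta_r)/2\ge2^{-r/4}\Delta/22.$$
By Lemma 7, for $c_0\ge968c_3$ this has probability at most $2c_3\exp(-2^{r/2}\Lambda|Q|)$. Since $\Lambda|Q|\ge1$, summing over $r$ and $Q$ bounds the expected cost of all such frames by
$$\frac{c\rho_i}{\Delta^2}\sum_Q|Q|e^{-\Lambda|Q|}\le\frac{c\rho_i}{\Delta^2},$$
where we used Lemma 6.

At most one frame in the whole run returns "positive". If this happens in phase $i$, that frame costs at most
$$\frac{8c_0\ln(2^{i+1}F/\delta)}{\Delta^2}\le c\,\frac{\rho_i+\ln(1/\delta)}{\Delta^2}$$
further draws. The phases use independent samples, so
$$\mathbb E[T]\le\frac c{\Delta^2}\Big(\ln\frac1\delta+\sum_i\rho_i\,\mathbb P[\text{phase }i\text{ is reached}]\Big).$$
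The last possible phase has $\rho_i\le c_0\max\{\Lambda,2K\ln(1/\delta)\}$, which gives the first bound. On a positive image, (6) bounds the sum by $c\Lambda$, which gives the second. $\square$

## C Proof of Theorem 3

For the upper bound, draw a single Poisson sample of intensity $c_0K\ln(2F/\delta)/\Delta^2$. Answer "positive" exactly when some frame has $\hat\mu(Q)\ge(\theta_L+\theta_U)/2$. By Lemma 7, all estimates have error below $\Delta/2$ with probability at least $1-\delta$. Lemma 6 gives the stated cost.

For the lower bound, note that the reduction of Lemma 1 preserves non-adaptivity. Use the $K'$ rectangles of Appendix A.4, and condition on the positions of the $n$ draws. At least $0.9K'$ rectangles receive at most $10n/K'$ draws each. Under $S\equiv0$, the likelihood ratios of their indicator fields are independent, with mean $1$ and variance at most $e^{10a^2n/K'}$.

Compare $S\equiv0$ with the indicator of a uniformly chosen rectangle. The total variation distance between the two transcripts is at most
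$$0.1+\frac12\Big(\frac{e^{10a^2n/K'}}{0.9K'}\Big)^{1/2}.$$
It must be at least $0.3$, so $n\ge K'\ln(K'/7)/(10a^2)$. Together with the bound $cK\ln(1/\delta)/\Delta^2$ from Theorem 1, this proves the claim. $\square$
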